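# A Short Convergence Proof for Iterative Double Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Wang, Ouyang and Xu (2022), the non-asymptotic error bound for their iterative double sketching (IDS) algorithm for least squares. All sketches of the algorithm, including the Hessian sketch, lie on one chain in which each step halves the number of rows. A single step changes the Gram matrix by a sum that is linear in independent random signs, so the analysis reduces to one telescoping sum. It needs no decoupling, no Schatten-norm estimates, no composition of embeddings and no quoted embedding theorem. The result is slightly stronger than the original: one logarithmic factor is saved in the smallest gradient sketch, and the factor $1/\delta$ in the error bound becomes $1/\sqrt\delta$.

## 1. Introduction

Let $A\in\mathbb R^{N\times d}$ have rank $d$, let $y\in\mathbb R^N$, and let $x^*$ minimize

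$$f(x;A,y):=\tfrac12\|Ax-y\|^2 .$$

The iterative Hessian sketch of Pilanci & Wainwright (2016) approximates $x^*$ by Newton steps with a sketched Hessian and an exact gradient. The IDS algorithm of Wang et al. (2022) also sketches the gradient, and doubles the size of the gradient sketch at every iteration. The main guarantee for IDS is their Theorem 4.3, from which their bound on the computing time is derived. We restate it as Theorem 2.1 below.

Two difficulties make the original proof long.

The first is that a gradient sketch adds up whole blocks of rows with random signs, so its Gram matrix is quadratic in the signs. Wang et al. handle this by decoupling, several applications of the matrix Khintchine inequality, and an implicit inequality for Schatten moments.

The second is that the algorithm composes three different random maps. Each receives its own embedding theorem. The three are then joined by conditioning, and a further fourth-moment calculation controls the noise in the gradient.

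Both difficulties disappear when each sketch is compared with the sketch of twice its size.

### 1.1. Our Contributions

Pair up the rows of a matrix. If each pair $(a,b)$ is replaced by $a+b$, as in the gradient sketches, the Gram matrix changes by $\sum(ab^\top+ba^\top)$. If each pair is replaced by $\sqrt2\,a$, as in subsampling, it changes by $\sum(aa^\top-bb^\top)$. In both cases a symmetry of the distribution reverses the sign of any one summand. The change is therefore a Rademacher series.

We estimate this series once, relative to the largest Gram matrix in the chain, and sum over the chain. This gives all the embedding properties at the same time. The gradient noise is part of one column of the same Gram matrices, so it is controlled by the same increments.

The proof uses two standard inequalities for random signs, and we prove both. Table 1 compares the two arguments.

*Table 1. The two proofs. Sizes are given up to absolute constants, with $\ell=\log(ed/\delta)$ and with the parameter $\epsilon$ of Theorem 2.1 held fixed.*

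| | Wang et al. (2022) | This paper |
|---|---|---|
| Supporting statements | 2 theorems, 10 lemmas | 1 theorem, 4 lemmas |
| Random-matrix results quoted | matrix Khintchine, SRHT embedding | none |
| Size $n$ after the first stage | $d^2/\delta$ | $d^2/\delta$ |
| Smallest gradient sketch $m_0$ | $d\ell^3$ | $(d+\ell)\ell^2$ |
| Hessian sketch $r$ | $(d+\log(m_0/\delta))\ell$ | $(d+\ell)\ell$ |
| Coefficient of the residual term | $4\sqrt5(\sqrt2+1)/\delta$ | $21/\sqrt\delta$ |

### 1.2. Related Work

The only earlier proof of Theorem 2.1 that we know is the original one. We keep its outer scheme, in which each iteration contracts the error and adds a noise term. Our second-moment estimate is the case of two rows per block of its Lemma A.6, which parallels the analysis of CountSketch (Meng & Mahoney, 2013; Nelson & Nguyen, 2013).

Chen et al. (2025) study a related solver with doubling sketch sizes. They apply a Hadamard transform to the full data and quote the embedding theorem for the subsampled randomized Hadamard transform (SRHT). Haas et al. (2026) use differences between consecutive sketch sizes to build a multilevel estimator. Bourgain et al. (2015) and Cartis et al. (2021) study hashing of matrices with flat rows. Their hash values are independent, whereas IDS uses nested blocks of equal size.

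The analysis of row sampling by repeated random halving is due to Talagrand (1990). Rudelson (1999a) applied it to Gram matrices, and his argument is the closest precedent for ours. What we add is that the block sums of IDS admit the same one-step estimate as sampling, so that one sum covers all three stages and the gradient noise. Bounding a deviation in terms of the random Gram matrix itself is also a familiar device (Rudelson, 1999b).

The remaining ingredients are known. Row flattening by a randomized Hadamard transform comes from Ailon & Chazelle (2009); see also Tropp (2011). Cohen et al. (2016) already removed the ambient dimension from the SRHT bound, for sampling with replacement. Lemma A.1 uses Gaussian linearization as in Hsu et al. (2012). Lemma A.2 is the inequality of Oliveira (2010) and Tropp (2012), and the proof we include follows Mackey et al. (2014).

## 2. Iterative Double Sketching Framework

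We first recall Algorithm 3 of Wang et al. (2022), with the sketching matrices defined in their Section 4.

Let $r\le m_0<N$ be powers of $2$. Put $T^\dagger:=\log_2(N/m_0)$ and $m_t:=\min(2^tm_0,N)$. Fix $T^\diamond\in\{1,\dots,T^\dagger\}$ and write $n:=m_{T^\diamond}$. Let $W_p$ be the $p\times p$ Walsh–Hadamard matrix, which is orthogonal with entries $\pm p^{-1/2}$. The matrix $J_{m,p}:=I_m\otimes\mathbf 1_{p/m}^\top$ adds up consecutive blocks of $p/m$ rows.

The algorithm draws four independent random matrices:

- uniform signed permutation matrices $Q_1$ and $Q_2$, of orders $N$ and $n$;
- a diagonal matrix $D$ of $m_0$ independent uniform signs;
- a matrix $R$ that selects $r$ of $m_0$ rows uniformly without replacement.

The gradient sketches are

$$S_t:=\begin{cases}J_{m_t,N}\,Q_1,& t\ge T^\diamond,\\ J_{m_t,n}\,Q_2W_nS_{T^\diamond},& t<T^\diamond.\end{cases}$$

The Hessian sketch is $\tilde S:=\sqrt{m_0/r}\,RW_{m_0}DS_0$. This is $S_0$ followed by an SRHT in the convention of Boutsidis & Gittens (2013), on whose lemma the original proof relies. With $\tilde H:=A^\top\tilde S^\top\tilde SA$, the iterates are

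$$x_0:=\tilde H^{-1}A^\top\tilde S^\top\tilde Sy,\qquad x_{t+1}:=x_t-\mu\tilde H^{-1}A^\top S_t^\top S_t(Ax_t-y).\tag{1}$$

The update depends on $S_t$ only through $S_t^\top S_t$. Hence the gradient is exact for $t\ge T^\dagger$, and it does not matter that the original pseudocode overwrites $S_{T^\diamond}$ by $Q_2W_nS_{T^\diamond}$.

**Theorem 2.1** (Wang et al., 2022, Theorem 4.3). *There is an absolute constant $\tilde\gamma$ with the following property. Let $|\mu-1|\le\frac14$, $\delta\in(0,1)$, $\epsilon\in(0,\frac1{10})$, and*

$$n>\frac{\tilde\gamma d^2}{\delta\epsilon^2},\qquad m_0>\frac{\tilde\gamma d}{\epsilon^2}\log^3\frac{e^2d}{\epsilon\delta},\qquad r>\frac{\tilde\gamma}{\epsilon^2}\Big(d+\log\frac{m_0}{\delta}\Big)\log\frac{ed}{\delta}.$$

*Then, with probability at least $1-3\delta$, all $T\ge T^\dagger$ satisfy*

$$\|A(x_T-x^*)\|\le\frac{\|A(x_0-x^*)\|}{2^T}+\frac{4\sqrt5(\sqrt2+1)}{2^{T-T^\dagger}\delta}\sqrt{\frac dN}\,\|Ax^*-y\|.$$

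## 3. IDS as a Chain of Halvings

In this section we arrange the sketches in one chain and state our results. Put $\ell:=\log(ed/\delta)\ge1$. We assume

$$n\ge\gamma d^2/\delta,\qquad m_0\ge\gamma(d+\ell)\ell^2,\qquad r\ge\gamma(d+\ell)\ell,\tag{2}$$

where $\gamma\ge2$ is a sufficiently large absolute constant.

Let $k:=d+1$ and $\kappa:=\|Ax^*-y\|$. Choose $U=(U_A,u)\in\mathbb R^{N\times k}$ with orthonormal columns such that $U_A$ spans the range of $A$ and $y-Ax^*=\kappa u$. This is possible because the residual is orthogonal to the range of $A$ and $N>d$.

We generate $R$ by halving. Let $R_{m_0}$ be a uniform permutation matrix, let $R_{m/2}$ consist of the odd-numbered rows of $R_m$, and take $R=R_r$.

A *level* is a power of two $m$ with $r\le m\le N$. Sums and maxima over $m$ always run over levels. With $V:=S_{T^\diamond}U$ and $V':=S_0U$, define the $m\times k$ matrices

$$Y_m:=\begin{cases}J_{m,N}\,Q_1U,& n<m\le N,\\ J_{m,n}\,Q_2W_nV,& m_0<m\le n,\\ \sqrt{m_0/m}\;R_mW_{m_0}DV',& r\le m\le m_0.\end{cases}$$

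Let $G_m:=Y_m^\top Y_m$. An orthogonal factor on the left does not change a Gram matrix, so

$$G_N=I_k,\qquad G_{m_t}=U^\top S_t^\top S_tU,\qquad G_r=U^\top\tilde S^\top\tilde SU.\tag{3}$$

For $m>r$, let $a_i,b_i\in\mathbb R^k$ be rows $2i-1$ and $2i$ of $Y_m$. Then $G_{m/2}$ is the Gram matrix of the rows $a_i+b_i$ if $m>m_0$, and of the rows $\sqrt2\,a_i$ if $m\le m_0$. Therefore

$$X_m:=G_{m/2}-G_m=\sum_{i=1}^{m/2}K_i,\qquad K_i:=\begin{cases}a_ib_i^\top+b_ia_i^\top,& m>m_0,\\ a_ia_i^\top-b_ib_i^\top,& m\le m_0.\end{cases}\tag{4}$$

Let $H_m$ be the leading $d\times d$ block of $G_m$, and let $h_m$ consist of the first $d$ entries of its last column. The matrices $H_m$ determine the contraction rate, and the vectors $h_m$ are the gradient noise. Summing (4) controls both.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and assume (2). With probability at least $1-3\delta$,*

$$\max_m\|G_m-I_k\|\le\frac1{11}\qquad\text{and}\qquad\sum_{t<T^\dagger}\frac{m_t}{N}\|h_{m_t}\|\le\frac{84}{11}\sqrt{\frac d{\delta N}}.\tag{5}$$

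The error bound follows from (5) deterministically.

**Theorem 3.2.** *Let $|\mu-1|\le\frac14$ and $\delta\in(0,1)$, and assume (2). With probability at least $1-3\delta$, the matrix $\tilde H$ is invertible and all $T\ge T^\dagger$ satisfy*

$$\|A(x_T-x^*)\|\le\frac{\|A(x_0-x^*)\|}{2^T}+\frac{21}{2^{T-T^\dagger}\sqrt\delta}\sqrt{\frac dN}\,\|Ax^*-y\|.$$

Theorem 3.2 has weaker hypotheses and a stronger conclusion than Theorem 2.1. All three theorems are proved in Appendix A.

## 4. Discussion

The nesting of the IDS sketches was introduced to save computing time. We have shown that it also shortens the analysis, since only one halving step has to be understood.

We proved embeddings at the fixed accuracy $1/11$, which is all that Theorem 2.1 requires for any admissible $\epsilon$. The stand-alone embedding theorems of Wang et al. (2022) and their asymptotic results for Gaussian sketches are separate statements, which we neither use nor reprove.

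In (2), the bound on $m_0$ has one more factor of $\ell$ than the bound on $r$. It arises because we bound the variance of (4) by the longest row. We leave open whether an equally short argument removes it.

## A. Proofs of Theoretical Results

### A.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^2}:=(\mathrm E\,\xi^2)^{1/2}$. The symbol $\sigma=(\sigma_i)$ denotes a vector of independent uniform signs. Let $\rho_m$ be the largest squared norm of a row of $Y_m$, and put

$$\Lambda:=\max_m\|G_m\|\ge1 .$$

### A.2. Two Standard Inequalities

**Lemma A.1.** *If $B$ is a fixed matrix, $\lambda>0$ and $\lambda\ge\|B\|^2$, then*

$$\mathrm E\exp\frac{\|B^\top\sigma\|^2}{4\lambda}\le\exp\frac{\|B\|_F^2}{2\lambda}.$$

*Proof.* Let $g$ be an independent standard Gaussian vector, and let $\tau_j\le\lambda$ be the eigenvalues of $B^\top B$. Since $\cosh x\le e^{x^2/2}$,

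$$\mathrm E\exp\frac{\|B^\top\sigma\|^2}{4\lambda}=\mathrm E\exp\frac{\sigma^\top Bg}{\sqrt{2\lambda}}\le\mathrm E\exp\frac{\|Bg\|^2}{4\lambda}=\prod_j\Big(1-\frac{\tau_j}{2\lambda}\Big)^{-1/2}.$$

Now use $(1-x)^{-1/2}\le e^x$ for $0\le x\le\frac12$. □

**Lemma A.2.** *If $K_i$ are fixed symmetric $k\times k$ matrices with $\|\sum_iK_i^2\|\le v$, then for $s>0$,*

$$\Pr\Big\{\Big\|\sum_i\sigma_iK_i\Big\|^2>2vs\Big\}\le2ke^{-s}.$$

*Proof.* Symmetric matrices $F,F'$ satisfy

$$\operatorname{tr}\big[(F-F')(e^F-e^{F'})\big]\le\tfrac12\operatorname{tr}\big[(F-F')^2(e^F+e^{F'})\big].\tag{6}$$

For scalars this follows from the convexity of the exponential. For matrices, expand both sides and use cyclicity of the trace. Every term takes the form $\operatorname{tr}[\varphi(F)\psi(F')]=\sum_{j,l}\varphi(\lambda_j)\psi(\lambda_l')\langle v_j,v_l'\rangle^2$, where $(\lambda_j,v_j)$ and $(\lambda'_l,v'_l)$ are the eigenpairs. So (6) is a nonnegative combination of its scalar cases.

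We may assume $v>0$. Put $X:=\sum_i\sigma_iK_i$, $X^{(i)}:=X-2\sigma_iK_i$ and $\phi(\theta):=\mathrm E\operatorname{tr}e^{\theta X}$. For $\theta>0$, the symmetry $\sigma_i\mapsto-\sigma_i$ and (6) give

$$\phi'(\theta)=\frac12\sum_i\mathrm E\operatorname{tr}\big[\sigma_iK_i(e^{\theta X}-e^{\theta X^{(i)}})\big]\le\theta\sum_i\mathrm E\operatorname{tr}\big[K_i^2e^{\theta X}\big]\le\theta v\,\phi(\theta).$$

Hence $\phi(\theta)\le ke^{\theta^2v/2}$. Apply Markov's inequality with $\theta=\sqrt{2s/v}$ to $\operatorname{tr}e^{\theta X}$ and to $\operatorname{tr}e^{-\theta X}$. □

### A.3. Proof of Theorem 3.1

We start with the symmetries of the chain. For a signed permutation matrix $\Pi$ we have $\Pi J_{m,p}=J_{m,p}(\Pi\otimes I_{p/m})$, and the last factor can be absorbed into $Q_1$ or $Q_2$. So the laws of $V$ and of each $Y_m$ with $m>m_0$ are invariant under signed row permutations. For $m\le m_0$, the law of $Y_m$ is invariant under row permutations, because that of $R_m$ is.

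**Lemma A.3** (One halving).

*(a) If $m>m_0$, every entry $\xi$ of $X_m$ satisfies $\|\xi/\Lambda\|_{L^2}\le2/\sqrt m$.*

*(b) If $m>r$ and $s>0$, then $\|X_m\|^2\le4s\rho_m\|G_m\|$ with probability at least $1-2ke^{-s}$.*

*Proof.* (a) It suffices to bound $\xi/\|G_m\|$, with $0/0:=0$. This is a function of $Y_m$ alone. We may therefore apply an independent uniform signed row permutation to $Y_m$, which preserves $G_m$, and condition on $Y_m$.

Let $\alpha,\beta\in\mathbb R^m$ be the columns of $Y_m$ corresponding to the entry $\xi$. The $m/2$ terms of (4) now carry independent signs, and each involves a uniform pair of distinct rows. The conditional second moment of $\xi$ is thus

$$\frac{m/2}{m(m-1)}\sum_{i\ne j}(\alpha_i\beta_j+\alpha_j\beta_i)^2\le\frac{2\|\alpha\|^2\|\beta\|^2}{m-1}\le\frac{4\|G_m\|^2}{m}.$$

(b) Replace $b_i$ by $-b_i$ if $m>m_0$, and exchange $a_i$ and $b_i$ if $m\le m_0$. This negates $K_i$. It preserves the other summands, $G_m$, $\rho_m$ and the law of $Y_m$. So $(X_m,G_m,\rho_m)$ has the same law as $(\sum_i\sigma_iK_i,G_m,\rho_m)$, with $\sigma$ independent of $Y_m$.

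In both cases of (4), every $w\in\mathbb R^k$ satisfies

$$\sum_i\|K_iw\|^2\le\rho_m\sum_i\big(|a_i^\top w|+|b_i^\top w|\big)^2\le2\rho_m\,w^\top G_mw .$$

Condition on $Y_m$ and apply Lemma A.2 with $v=2\rho_m\|G_m\|$. □

Part (b) is useful once a Hadamard transform has made the rows short. Put $q:=1$ for levels $m\le m_0$, and $q:=2$ for levels $m_0<m\le n$.

**Lemma A.4** (Row norms). *If $m\le n$ and $s\ge1$, then with probability at least $1-2me^{-s}$,*

$$m\rho_m\le24(d+s)s^{q-1}\Lambda .$$

*Proof.* Let $Z\ne0$ be a fixed $p\times k$ matrix and $D'$ a diagonal matrix of independent uniform signs. Each row $w_i$ of $W_pD'Z$ has the law of $p^{-1/2}Z^\top\sigma$. Lemma A.1 with $\lambda=\|Z\|^2$ gives $\mathrm E\exp\big(p\|w_i\|^2/(4\|Z\|^2)\big)\le e^{k/2}$. By convexity, the same bound holds with $\|w_i\|^2$ replaced by its average over a fixed set $\mathcal I$ of rows. As $k\le2d$, Markov's inequality yields

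$$\Pr\Big\{\frac p{|\mathcal I|}\sum_{i\in\mathcal I}\|w_i\|^2>4(d+s)\|Z\|^2\Big\}\le e^{-s}.\tag{7}$$

This also holds trivially for $Z=0$. Now let $a$ be the row of $Y_m$ with a given index.

Suppose $m\le m_0$. Condition on $V'$ and $R_m$, and apply (7) with $p=m_0$ and $|\mathcal I|=1$. We get $m\|a\|^2\le4(d+s)\|V'\|^2$, except with probability at most $e^{-s}$.

Suppose $m_0<m\le n$. We may replace $V$ by $D'V$ with $D'$ independent, since this changes neither its law nor its norm. Then $a=B^\top\sigma$, where $B$ consists of $n/m$ rows of $W_nD'V$ selected by the permutation in $Q_2$, and $\sigma$ consists of the corresponding signs in $Q_2$. Consider the inequalities

$$m\|B\|_F^2\le4(d+s)\|V\|^2,\qquad\|a\|^2\le(2+4s)\|B\|_F^2 .$$

Each fails with probability at most $e^{-s}$. For the first, condition on $V$ and the permutation and use (7). For the second, condition on $B\neq0$ and use Lemma A.1 with $\lambda=\|B\|_F^2$. Hence $m\|a\|^2\le24(d+s)s\|V\|^2$, except with probability at most $2e^{-s}$.

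Finally, $\|V'\|^2=\|G_{m_0}\|$ and $\|V\|^2=\|G_n\|$ are at most $\Lambda$. Take a union bound over the $m$ rows. □

*Proof of Theorem 3.1.* We bound three sums, each outside an event of probability at most $\delta$.

*Levels above $n$.* Bound the operator norm by the Frobenius norm. Lemma A.3(a) and the triangle inequality in $L^2$ give

$$\Big\|\sum_{m>n}\frac{\|X_m\|}{\Lambda}\Big\|_{L^2}\le\sum_{m>n}\frac{2k}{\sqrt m}\le\frac{10d}{\sqrt n}.$$

By Markov's inequality for the square and (2), with probability at least $1-\delta$,

$$\sum_{m>n}\|X_m\|\le10\gamma^{-1/2}\Lambda.\tag{8}$$

*Levels up to $n$.* At each level $r<m\le n$, apply Lemmas A.3(b) and A.4 with $s=2\log(m/\delta)$. Since $r\ge\max(k,4)$, the total failure probability is at most $\sum_{m>r}4m(\delta/m)^2\le4\delta^2/r\le\delta$. Outside this event, all these levels satisfy

$$\|X_m\|^2\le96\,\frac{(d+s)s^q}{m}\,\Lambda^2 .$$

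Write $m=\omega(d+\ell)\ell^q$, so that $\omega\ge\gamma$ by (2). Since $(d+\ell)\ell^q/\delta\le(d/\delta)(1+\ell)\ell^2\le e^{4\ell}$, we have $s\le(8+2\log\omega)\ell$. Therefore

$$\|X_m\|\le10(8+2\log\omega)^{3/2}\omega^{-1/2}\Lambda\le C\omega^{-1/4}\Lambda$$

for an absolute constant $C$. Within each of the two ranges $q=1$ and $q=2$, the number $\omega$ doubles from one level to the next. Summing two geometric series gives

$$\sum_{r<m\le n}\|X_m\|\le\frac{2C\gamma^{-1/4}}{1-2^{-1/4}}\,\Lambda.\tag{9}$$

*The noise.* We have $h_N=0$ and $\sum_{t:\,m_t<m}m_t\le m$. Telescoping gives

$$\sum_{t<T^\dagger}\frac{m_t}N\|h_{m_t}\|\le\sum_{m>m_0}\frac mN\|h_{m/2}-h_m\|.$$

The vector $h_{m/2}-h_m$ consists of $d$ entries of $X_m$. By Lemma A.3(a), the right side divided by $\Lambda$ has $L^2$ norm at most

$$\sum_m\frac{2\sqrt{dm}}N\le2(2+\sqrt2)\sqrt{\frac dN}\le7\sqrt{\frac dN}.$$

So, with probability at least $1-\delta$,

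$$\sum_{t<T^\dagger}\frac{m_t}N\|h_{m_t}\|\le7\Lambda\sqrt{\frac d{\delta N}}.\tag{10}$$

*Conclusion.* Fix $\gamma$ so large that the coefficients of $\Lambda$ in (8) and (9) add up to at most $\frac1{12}$. With probability at least $1-3\delta$, all of (8)–(10) hold. Put $\eta:=\max_m\|G_m-I_k\|$. Since $G_N=I_k$,

$$\eta\le\sum_{m>r}\|X_m\|\le\frac{\Lambda}{12}\le\frac{1+\eta}{12}.$$

Thus $\eta\le\frac1{11}$ and $\Lambda\le\frac{12}{11}$. Together with (10), this is (5). □

### A.4. Proof of Theorem 3.2

Assume (5). Write $A=U_AM$ with $M$ invertible, and put $z_t:=M(x_t-x^*)$. Then $\|z_t\|=\|A(x_t-x^*)\|$ and $Ax_t-y=U_Az_t-\kappa u$. By (3) and (5), $\tilde H=M^\top H_rM$ is invertible, and (1) becomes

$$z_{t+1}=H_r^{-1}(H_r-\mu H_{m_t})z_t+\mu\kappa H_r^{-1}h_{m_t}.$$

The first part of (5) gives

$$\|H_r^{-1}\|\le\frac{11}{10},\qquad\|H_r-\mu H_{m_t}\|\le\frac1{11}+\frac14+\frac54\cdot\frac1{11}=\frac5{11}.$$

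Hence $\|z_{t+1}\|\le\frac12\|z_t\|+\frac{11}8\kappa\|h_{m_t}\|$. For $t\ge T^\dagger$ we have $h_{m_t}=0$, and for $t<T^\dagger$ we have $2^{t-T^\dagger}=m_t/N$. So for every $T\ge T^\dagger$,

$$\|z_T\|\le\frac{\|z_0\|}{2^T}+\frac{11\kappa}{4\cdot2^{T-T^\dagger}}\sum_{t<T^\dagger}\frac{m_t}N\|h_{m_t}\|\le\frac{\|z_0\|}{2^T}+\frac{21\kappa}{2^{T-T^\dagger}}\sqrt{\frac d{\delta N}},$$

by the second part of (5). □

### A.5. Proof of Theorem 2.1

Take $\tilde\gamma=\gamma$. The hypotheses of Theorem 2.1 imply (2). Indeed, $\epsilon^{-2}>100$, $(d+\ell)\ell^2\le2d\ell^3$ and $\ell\le\log(e^2d/(\epsilon\delta))$. They also force $m_0\ge ed$, so that $\ell\le\log(m_0/\delta)$. Theorem 3.2 therefore applies, and

$$\frac{21}{\sqrt\delta}<\frac{4\sqrt5(\sqrt2+1)}{\delta}$$

because $4\sqrt5(\sqrt2+1)>21.5$ and $\delta<1$. □
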